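# Some converse results for the self-intersection local time with applications to the integrated empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-intersection local time of the random walk attached to the integrated empirical process can be strongly approximated by that of a Wiener process. We ask whether such an approximation forces the walk itself to follow the Wiener process, and we prove that it does. The reason is that the increasing process $t\mapsto\int l(x,t)^2dx$ determines the Brownian path up to its sign. We find the exact stability exponents. Up to logarithms, a uniform error $\delta$ on this process leaves an uncertainty $\delta^{1/3}$ on the whole path and $\delta^{2/5}$ on an increment between fixed positive times. In particular, every coupling that achieves the rate $n^{5/4+o(1)}$ for the self-intersection local time approximates the walk, up to sign, within $n^{5/12+o(1)}$, and $5/12$ is best possible.

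**Key words:** Integrated empirical process; Self-intersection local time; Strong approximation; Scenery reconstruction; Ray–Knight theorems.

**AMS Classifications:** primary: 60J55; 60F17; secondary: 60F15; 62G30.

## 1 Introduction

Let $\{U_i:i\in\mathbb N^*\}$ be independent uniform random variables on $[0,1]$. Let $\beta_n$ be the uniform empirical process of $U_1,\dots,U_n$, and let $\overline\beta_n(u):=\int_0^u\beta_n(v)\,dv$ be the integrated process. As observed by Henze and Nikitin (2002),
$$S_n:=\sqrt n\,\overline\beta_n(1)=\sum_{i=1}^n\Big(\frac12-U_i\Big)$$
is a random walk. Its steps have variance $\sigma^2:=1/12$. With $I:=[-1/2,1/2]$, its local time and its *self-intersection local time* are
$$\lambda(x,n):=\sum_{i=1}^n\mathbf 1_I(S_i-x),\qquad L(n):=\sum_{1\le i<j\le n}\int_{\mathbb R}\mathbf 1_I(S_i-x)\mathbf 1_I(S_j-x)\,dx .$$
Thus $L(n)=\frac12\int\lambda(x,n)^2dx-\frac n2$. For a standard Wiener process $W$ with jointly continuous local time $l$, put
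$$A(t):=\frac12\int_{\mathbb R}l(x,t)^2\,dx,\qquad Y(t):=l(W(t),t).$$
When $S$ and $W$ are defined on the same probability space, set
$$\Delta_n:=\max_{j\le n}\big|L(j)-\sigma^{-1}A(j)\big|,\qquad D_n:=\min_{\varsigma=\pm1}\,\max_{j\le n}|S_j-\varsigma\sigma W(j)| .$$

Building on Bass and Khoshnevisan (1993), Alvarez-Andrade, Bouzebda and Lachal (2015, Theorem 6.1) obtained the following result. We have inserted the factor $\sigma^{-1}$, which the variance of the steps requires.

**Theorem A.** *There is a coupling of $S$ and $W$ for which, almost surely,*
$$\Delta_n=O\big(n^{5/4}(\log n)^{1/2}(\log\log n)^{1/4}\big).$$

Hu and Khoshnevisan (2010, Lemma 2.3) have the same exponent for the simple random walk, and Bass and Rosen (2005) treat planar walks. All these results start from a coupling of the paths. Yet the statement of Theorem A compares only two increasing functions of time, and neither records a position. Could it hold for a Wiener process that does not follow the walk at all? If not, how small must $D_n$ be when $\Delta_n$ is small? We have not found these questions in the literature.

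They lead to a reconstruction problem. The occupation formula gives, for every Borel function $g\ge0$,
$$\int_0^tg(W(s),Y(s))\,ds=\int_{\mathbb R}dx\int_0^{l(x,t)}g(x,y)\,dy. \tag{1.1}$$
In particular $A(t)=\int_0^tY(s)\,ds$. The process $Y$ was studied by Barlow (1982), who proved that it is not a semimartingale. It is the record of a walker reading the scenery $l(\cdot,t)$ at its current position.

The closest earlier result is due to Burdzy (1993): a Wiener process can be recovered, up to sign, from its readings of an independent Brownian scenery. For other sceneries see Kesten (1998), Matzinger (2005), Gantert and Nagel (2014) and Gross (2020). From this literature we borrow the idea of using special values of the scenery as markers. In these works the scenery is fixed in advance. Here it is produced by the walker and altered at every visit. Moreover, only the integral of the readings is observed, with an error that may depend on the path in any way.

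Occupation data need not determine a path. The terminal field $l(\cdot,1)$ leaves it random, and conditional laws of this kind are described by Warren and Yor (1998) and Aldous (1998). Pemantle, Peres, Pitman and Yor (2001) study a related recovery problem in higher dimension.

Our argument has three steps. First, the differences between nearby peak values of the scenery change slowly, and two distant places never share many of them. Second, it follows that if two paths have nearly the same $A$, then one returns to an earlier position whenever the other does. Third, we measure distances with (1.1), which says that the curve $(W,Y)$ sweeps out area at unit speed. This last viewpoint is familiar from Tóth and Werner (1998).

Section 2 states the results for the Wiener process, and Section 3 applies them to $S$. All proofs are gathered in Section 4.

## 2 Recovery of the Wiener process

Let $\mathcal C$ be the set of continuous paths on $[0,1]$ that start at $0$ and have a jointly continuous local time. The objects $l$, $A$, $Y$ are defined, and (1.1) holds, for each $W\in\mathcal C$. Primes mark the objects attached to a second path $W'$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$, and set
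$$d(W,W'):=\min\{\|W-W'\|,\|W+W'\|\},$$
$$m(s,t):=Y(s)\wedge Y(t)\wedge\min\{l(x,1):x\text{ between }W(s)\text{ and }W(t)\}.$$
Unless stated otherwise, $C$ and $c$ are positive universal constants that may change from line to line.

The main estimate is deterministic on a large set of paths, so it applies to every coupling.

**Theorem 2.1.** *For all large integers $k$ there is a Borel set $\mathcal G_k\subset\mathcal C$, of Wiener measure at least $1-Ck^{-3}$, with the following property. If $W,W'\in\mathcal G_k$ and $\|A-A'\|\le\delta:=2^{-k}$, then for all $s,t\in[0,1]$,*
$$|W'(t)-W'(s)|\le|W(t)-W(s)|+k^C\,\frac{\delta^{2/5}}{\big(m(s,t)\vee\delta^{1/3}\big)^{1/5}}. \tag{2.1}$$

Letting $k\to\infty$ gives exact recovery.

**Corollary 2.2.** *There is a Borel map $\Psi:C[0,1]\to C[0,1]$ such that $\Psi(A)=\operatorname{sgn}(W(1))\,W$ almost surely. For each $t>0$, up to null sets,*
$$\sigma\{A(s):s\le t\}=\sigma\{Y(s):s\le t\}=\sigma\{W(s_1)W(s_2):s_1,s_2\le t\}.$$

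Thus Barlow's process generates the filtration of all even functionals of $W$. This is the Goswami–Rao filtration, studied by Attal, Burdzy, Émery and Hu (1995).

**Corollary 2.3.** *Let $W$ and $W'$ be Wiener processes with an arbitrary joint law.*

*(a) For $\delta$ below a universal constant,*
$$\mathbb P\big\{\|A-A'\|\le\delta,\ d(W,W')>\delta^{1/3}(\log1/\delta)^C\big\}\le C(\log1/\delta)^{-3}.$$

*(b) For fixed $0<s<t\le1$, as $\delta\to0$, uniformly in the joint law,*
$$\mathbb P\Big\{\|A-A'\|\le\delta,\ \big||W'(t)-W'(s)|-|W(t)-W(s)|\big|>\delta^{2/5}(\log1/\delta)^C\Big\}\to0 .$$

Neither exponent can be increased.

**Theorem 2.4.** *Fix $0<s<t\le1$. For each of the two inequalities below there are couplings, indexed by $\delta$, under which that inequality and $\|A-A'\|\le\delta$ both hold with probability tending to $1$ as $\delta\to0$:*

*(a) $d(W,W')\ge\delta^{1/3}(\log1/\delta)^{-1}$;*

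*(b) $\big||W'(t)-W'(s)|-|W(t)-W(s)|\big|\ge\delta^{2/5}(\log1/\delta)^{-5}$.*

## 3 The converse of the strong approximation

We pass from the walk to a Wiener process by means of Komlós, Major and Tusnády (1975, 1976).

**Theorem B.** *After enlarging the probability space that carries $S$, one can define a Wiener process $W^*$ such that, for all $n\ge1$ and $x>0$,*
$$\mathbb P\Big\{\max_{j\le n}|S_j-\sigma W^*(j)|>C\log n+x\Big\}\le Ce^{-cx}.$$

**Theorem 3.1.** *There is a universal $\delta_0>0$ such that, for every joint law of $S$ and $W$ and whenever $n^{-1/3}\le\delta\le\delta_0$,*
$$\mathbb P\big\{\Delta_n\le\delta n^{3/2},\ D_n>\sqrt n\,\delta^{1/3}(\log1/\delta)^C\big\}\le C(\log1/\delta)^{-3}.$$

A first consequence is that the two invariance principles are equivalent.

**Corollary 3.2.** *For any sequence of joint laws, $\Delta_n/n^{3/2}\to0$ in probability if and only if $D_n/\sqrt n\to0$ in probability.*

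The second consequence is the exact relation between the almost sure rates.

**Corollary 3.3.** *Let $7/6\le\gamma<3/2$.*

*(a) For any coupling with $\Delta_n\le n^{\gamma+o(1)}$ almost surely, there is a random sign $\varsigma$, not depending on $n$, such that*
$$|S_n-\varsigma\sigma W(n)|\le n^{\gamma/3+o(1)}\quad\text{almost surely.}$$

*(b) There is a coupling for which, almost surely, $\Delta_n\le n^{\gamma+o(1)}$ and $\limsup_n\log D_n/\log n=\gamma/3$.*

**Remark 3.4.** Theorem A corresponds to $\gamma=5/4$, hence to the exponent $5/12$. The restriction $\gamma\ge7/6$ comes only from Lemma 4.8, which we do not claim to be sharp. The powers of the logarithms have not been optimized.

## 4 Mathematical developments

### 4.1 Good paths

In Sections 4.1–4.3, $k$ exceeds a universal constant, and
$$\delta:=2^{-k},\qquad\Lambda:=k^2,\qquad z:=\sqrt l,\qquad Z:=\sqrt Y .$$
We write $a\lesssim b$ for $a\le\Lambda^Cb$. Intervals are compact.

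A number $p$ is a *$u$-peak* of a continuous function $f$ if its domain contains an interval $[b_1,b_2]$ with $p=\max_{[b_1,b_2]}f$ and $f(b_1),f(b_2)\le p-u$. We use two elementary facts.

- **(P1)** If $w$ is continuous on an interval $T$ and $J\subset w(T)$, then every $u$-peak of $f|_J$ is a $u$-peak of $f\circ w$. Indeed, $w$ maps some subinterval of $T$ onto $[b_1,b_2]$, endpoints to endpoints.
- **(P2)** If $\sup|f-\tilde f|\le\varepsilon$, then every $u$-peak of $f$ is within $\varepsilon$ of a $(u-2\varepsilon)$-peak of $\tilde f$.

A path $W\in\mathcal C$ is *good* if it has the six properties below. All times lie in $[0,1]$, and (G1)–(G3) are required for all $\rho\ge\delta$.

- **(G1)** If $|t-s|\le\rho^2$, then $|W(t)-W(s)|\le\Lambda\rho$.
- **(G2)** If $T$ is a time interval and $W(T)$ has length at most $2\rho$, then $|T|\le\Lambda\rho^2$.
- **(G3)** If $s\le t$, $f=l(\cdot,t)-l(\cdot,s)$ and $|x_1-x_2|\le\rho$, then $|\sqrt{f(x_1)}-\sqrt{f(x_2)}|\le\Lambda\sqrt\rho$.
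- **(G4)** $\int_{W([0,1])}(l(x,1)+\delta)^{-1}dx\le\Lambda^2$.
- **(G5)** If $J$ has length $\rho\in[\delta^{1/2},1]$ and $z(\cdot,t)\ge\Lambda^4\sqrt\rho$ on $J$, then $z(\cdot,t)|_J$ has a $(\sqrt\rho/\Lambda)$-peak.
- **(G6)** Let $\rho\in[\delta^{1/2},1]$ be a power of $2$, and put $u:=\Lambda^{-6}\sqrt\rho$ and $\varepsilon:=\Lambda^{-200}\sqrt\rho$. Let $T_1,T_2$ be time intervals of length at most $\Lambda\rho^2$ on which $Z\ge\Lambda^{204}\sqrt\rho$. Suppose that each $Z|_{T_i}$ has $u$-peaks $p_{i,1},\dots,p_{i,2\Lambda}$ differing pairwise by at least $u$, and that $|p_{2,j}-p_{1,j}-b|\le\varepsilon$ for some real $b$ and all $j$. Then $|W(t_1)-W(t_2)|\le4\Lambda^2\rho$ for all $t_1\in T_1$, $t_2\in T_2$.

Suppose that (G1) and (G3) hold, that $\rho\ge\delta$ and that $0\le t-s\le\rho^2$. The function $l(\cdot,t)-l(\cdot,s)$ vanishes off an interval of length $\Lambda\rho$. Hence
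$$l(x,t)-l(x,s)\le\Lambda^3\rho\ \text{ for all }x,\qquad|Z(t)-Z(s)|\le2\Lambda^{3/2}\sqrt\rho\le\Lambda^2\sqrt\rho. \tag{4.1}$$
In particular $l(\cdot,1)\le\Lambda^3$.

**Proposition 4.1.** *There is a Borel set $\mathcal G_k$ of good paths with Wiener measure at least $1-Ck^{-3}$.*

### 4.2 Proof of Proposition 4.1

For $a\in\mathbb R$ and $y,R>0$, put
$$\tau:=\inf\{t:l(a,t)>y\},\qquad\xi(x):=z(a+x,\tau)\quad(|x|\le R).$$
Let $B$ be the process $W(\tau+\cdot)-a$ stopped on reaching $\pm R$. We call $\xi$ *flat* if $R\le y$ and $\sqrt y/2\le\xi\le2\sqrt y$.

**Lemma 4.2.** *(i) Let $X$ be a two-sided Wiener process on $[-R,R]$. For every Borel set $\mathcal B$ of paths,*
$$\mathbb P\{\xi\text{ is flat},\ \xi\in\mathcal B\}\le C\,\mathbb P\{\sqrt y+X\in\mathcal B\}.$$

*(ii) If $(\xi_i,B_i)$ corresponds to $(a_i,y_i,R)$ and $|a_1-a_2|>2R$, then $\xi_1,B_1,\xi_2,B_2$ are independent.*

*Proof.* (i) We use the Ray–Knight theorems and the additivity of squared Bessel processes (Revuz and Yor, 1999, Chapter XI). They show that the two halves of $\xi$ are independent Bessel processes started at $\sqrt y$. The dimension is $2$ while $a+x$ lies between $0$ and $a$, and $0$ elsewhere. By Girsanov's theorem, on paths that avoid zero, the Bessel law of dimension $\nu$ on $[0,b]$ has density
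$$\Big(\frac{\xi(b)}{\xi(0)}\Big)^{(\nu-1)/2}\exp\Big(-\frac{(\nu-1)(\nu-3)}8\int_0^b\frac{dx}{\xi(x)^2}\Big)$$
with respect to Wiener measure. At most three such factors occur, and each is bounded by a universal constant on flat paths.

(ii) Choose a level strictly between the two windows $[a_i-R,a_i+R]$. The two processes obtained from $W$ by deleting the time spent below, respectively above, this level are independent. This is Theorem 6.3.1 of Karatzas and Shreve (1991), applied from the hitting time of the level; the initial piece of the path belongs to only one of the two processes. Each pair $(\xi_i,B_i)$ is a functional of the process on its own side. Finally, $B_i$ is independent of $\xi_i$ by the strong Markov property. $\square$

Call an event *negligible* if its probability is $O(\delta)$. Since $\Lambda=k^2$, a union of $\delta^{-C}$ events of probability at most $Ce^{-c\Lambda}$ is negligible.

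**Properties (G1) and (G2).** Use the Gaussian tail bound and the inequality $\mathbb P\{\sup_{[0,t]}|W|\le1\}\le Ce^{-ct}$. Summing over dyadic $\rho\in[\delta,1]$ and over starting times in $\delta^2\mathbb N$ shows that failure is negligible.

**Property (G3).** Under (G1), $l(\cdot,1)$ vanishes off $(-\Lambda,\Lambda)$. By Kolmogorov's criterion, outside a negligible event, $l$ is $\frac13$-Hölder on $[-\Lambda,\Lambda]\times[0,1]$ with constant $\delta^{-1}$. Moving $s$ and $x$ to the grid $\delta^{10}\mathbb Z$ then changes $f(x)$ by at most $\delta^2$.

For grid points $s$ and $x_1<x_2$, Tanaka's formula gives
$$|f(x_1)-f(x_2)|\le2(x_2-x_1)+2|M(t)|,\qquad M(t):=\int_s^t\mathbf 1_{(x_1,x_2]}(W)\,dW,$$
and $\langle M\rangle(t)=\int_{x_1}^{x_2}f\le1$. Write $M$ as a time-changed Wiener process and split the values of $\langle M\rangle$ dyadically. Outside an event of probability $Cke^{-\Lambda/4}$, we get $M(t)^2\le\Lambda(\langle M\rangle(t)\vee\delta^2)$ for all $t\le1$. We may therefore assume this for all grid points.

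Let $J$ have length $\rho\ge\delta$, and put $F:=\max_Jf$. If $F\le\rho$, there is nothing to prove. Otherwise the oscillation of $f$ on $J$ is at most
$$2\rho+2\sqrt{2\Lambda\rho F}+2\delta^2\le4\sqrt{\Lambda\rho F}.$$
The oscillation of $\sqrt f$ is then at most $4\sqrt{\Lambda\rho}\le\Lambda\sqrt\rho$.

**Property (G4).** We have $\mathbb P\{l(x,1)>y\}=\mathbb P\{|W(1)|>|x|+y\}$ for $y\ge0$. For fixed $x$, almost surely, $l(x,1)>0$ if $x$ is visited. The integral in (G4) therefore has mean
$$2\int_0^\infty\frac{\mathbb P\{|W(1)|>y\}}{y+\delta}\,dy\le Ck .$$
By Markov's inequality, (G4) fails with probability at most $Ck^{-3}$.

For the last two properties, assume (G1)–(G3). Let $\Gamma$ be the set of $(a,y)\in\delta\mathbb Z\times\delta\mathbb N^*$ with $|a|\le\Lambda$ and $y\le\Lambda^3$. It has at most $\delta^{-3}$ elements.

**Property (G5).** Suppose it fails for $J$ and $t$. Let $R$ be the power of $2$ in $(\rho/4,\rho/2]$. Choose $(a,y)\in\Gamma$ with $[a,a+R]\subset J$ and $y<l(a,t)\le y+\delta$. Then $\tau\le t$. By (G3), $\xi$ is flat and $l(\cdot,t)-l(\cdot,\tau)\le4\Lambda^2\rho$ on $J$. Thus
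$$|z(a+x,t)-\xi(x)|\le4\Lambda^{-2}\sqrt\rho\qquad(0\le x\le R).$$
By (P2), $\xi|_{[0,R]}$ has no $\sqrt{R/\Lambda}$-peak.

Cut $[0,R]$ into $\Lambda$ equal parts. A Wiener process has such a peak on each part independently, with a universal positive probability. By Lemma 4.2(i), the event we have reached has probability at most $Ce^{-c\Lambda}$ for each $(a,y,R)$. The union of these events is negligible.

**Property (G6).** Suppose it fails for $\rho,T_1,T_2$, and put $R:=\Lambda^2\rho$.

*Freezing the sceneries.* Let $t$ be the left endpoint of $T_i$. By (4.1), $t>\rho^2$. The function $l(\cdot,t)-l(\cdot,t-\rho^2)$ has integral $\rho^2$ and is supported by an interval of length $\Lambda\rho$. Its maximum is therefore at least $\rho/\Lambda$, and by (G3) it exceeds $2\delta$ at some point of $\delta\mathbb Z$.

Hence some $(a_i,y_i)\in\Gamma$ has $\tau_i\in[t-\rho^2,t]$, so that $T_i\subset[\tau_i,\tau_i+2\Lambda\rho^2]$. By (G1), $|W-a_i|<R$ from time $\tau_i$ to the end of $T_i$. Since (G6) fails, $|a_1-a_2|>2R$. By (4.1),
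$$0\le Z(v)-\xi_i(B_i(v-\tau_i))\le\Lambda^4\rho/Z(v)\le\varepsilon\qquad(v\in T_i). \tag{4.2}$$
Together with (G3), this shows that $\xi_2$ is flat.

*Listing the possible peaks.* Put $\theta:=\Lambda^{-17}\rho$. Let $\mathcal K_i$ be the family of intervals $B_i([b_1,b_2])$, where $b_1\le b_2$ are multiples of $\theta^2$ in $[0,2\Lambda\rho^2]$. It has at most $\Lambda^{71}$ members.

By (4.1), $Z$ varies by less than $u$ over a time $\theta^2$. The interval defining a $u$-peak can thus be shrunk to one with endpoints in $\tau_i+\theta^2\mathbb N$ without changing the maximum. By (4.2), $p_{i,j}$ is within $\varepsilon$ of $\max_{K_{i,j}}\xi_i$ for some $K_{i,j}\in\mathcal K_i$.

Cut $[-R,R]$ into $2\Lambda^{17}$ closed cells of length $\kappa:=\Lambda^{-15}\rho$. The $2\Lambda$ numbers $\max_{K_{2,j}}\xi_2$ differ pairwise by at least $u-2\varepsilon>\Lambda\sqrt{2\kappa}$. By (G3), they are attained in pairwise disjoint cells. At least $\Lambda$ of these cells lie on the same side of $0$.

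After relabelling, we have the following objects:

- disjoint cells $Q_1,\dots,Q_\Lambda$ on one side of $0$, ordered by their distance from $0$;
- intervals $K_j\in\mathcal K_2$ meeting $Q_j$;
- numbers $q_j\in\{\max_K\xi_1:K\in\mathcal K_1\}$.

With $V_j:=\max_{K_j\cap Q_j}\xi_2$, they satisfy
$$|V_j-V_1-(q_j-q_1)|\le6\varepsilon\qquad(2\le j\le\Lambda). \tag{4.3}$$

*Counting.* Fix $\rho$ and the two points of $\Gamma$. We bound the probability that $\xi_2$ is flat and that such objects exist, without imposing (G1)–(G3). Condition on $(\xi_1,B_1,B_2)$. By Lemma 4.2(ii), this does not affect the law of $\xi_2$. There are at most $2\Lambda^{(17+71+71)\Lambda}$ choices of the objects.

For each choice, Lemma 4.2(i) allows us to replace $\xi_2$ by $\sqrt{y_2}+X$, at the cost of a constant factor. The increment of $X$ across the gap between $Q_{j-1}$ and $Q_j$ is Gaussian with variance at least $\kappa$. It enters $V_j$ additively, and it is independent of $V_1,\dots,V_{j-1}$ together with the rest of $V_j$. So (4.3) has probability at most
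$$\big(12\varepsilon/\sqrt{2\pi\kappa}\big)^{\Lambda-1}\le\Lambda^{-192(\Lambda-1)}.$$
The total is at most $C\Lambda^{192-33\Lambda}$. The union over $\rho$ and $\Gamma^2$ is negligible.

The paths that are not good thus have outer Wiener measure at most $Ck^{-3}$, which proves the proposition. $\square$

### 4.3 Proof of Theorem 2.1

This part is deterministic. Let $W,W'$ be good paths with $\|A-A'\|\le\delta$. Each lemma below also holds with the two paths exchanged. Put
$$r(y):=\delta^{2/5}(y\vee\delta^{1/3})^{-1/5},\qquad y_0:=\Lambda^{1000}\delta^{1/3}.$$
The function $r$ is nonincreasing, and $r(y)\le\delta^{1/3}\le y+r(y)$. For $\delta^{1/3}\le y\le\Lambda^3$, the number $r=r(y)$ satisfies
$$\delta^{1/2}\le r\le y,\qquad r^2\sqrt{ry}=\delta. \tag{4.4}$$

**Lemma 4.3.** *If $Y(t)\vee Y'(t)\ge y\ge\delta^{1/3}$, then $|Z(t)-Z'(t)|\le3\Lambda^2\sqrt{r(y)}$.*

*Proof.* Let $r=r(y)$, and suppose for instance that $Z(t)>Z'(t)+3\Lambda^2\sqrt r$. Take a time interval $T\ni t$ of length $r^2$. By (4.1), on $T$ we have $Z-Z'\ge\Lambda^2\sqrt r$ and $Z\ge\frac23Z(t)\ge\frac23\sqrt y$. Then (4.4) gives $\int_T(Y-Y')\ge\frac23\Lambda^2\delta>2\delta$, a contradiction. $\square$

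Let $s<t$ with $W(s)=W(t)=x$, and let $\rho\ge\delta$. Put $J^-:=[x-\rho,x]$ and $J^+:=[x,x+\rho]$. A *sweep* of $J^\pm$ is an interval $T\subset[s,t]$ such that $J^\pm\subset W(T)\subset J^-\cup J^+$. By (G2) and (G1), a sweep has length at most $\Lambda\rho^2$, and $W'(T)$ has length at most $\Lambda^2\rho$.

**Lemma 4.4.** *Suppose that $\operatorname{dist}(W'(T_1),W'(T_2))\lesssim\rho$ whenever $T_1,T_2$ are sweeps of the same interval. Then $|W'(t)-W'(s)|\lesssim\rho$.*

*Proof.* If $|W-x|<\rho$ on $[s,t]$, apply (G2) and (G1). Otherwise let $s_1$ and $t_1$ be the first and last times in $[s,t]$ at which $|W-x|=\rho$. Then $[s,s_1]$ and $[t_1,t]$ are sweeps. If $W(s_1)=W(t_1)$, they sweep the same interval. If not, $[s_1,t_1]$ contains a sweep of both intervals, and we use the hypothesis twice. $\square$

**Lemma 4.5.** *If $s\le t$ and $W(s)=W(t)$, then $|W'(t)-W'(s)|\lesssim r(Y(s))$.*

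*Proof.* Put $x:=W(s)$, $y:=Y(s)$ and $\eta:=\Lambda^{-410}$.

*Case 1: $y\ge y_0$ and $Y(t)\le(1+\eta)y$.* Let $\rho$ be the power of $2$ in $[\Lambda^{410}r(y),2\Lambda^{410}r(y))$, and let $u,\varepsilon$ be as in (G6). Then $\rho\le\Lambda^{-580}y$. Let $\xi$ now denote the restriction of $z(\cdot,s)$ to $J^-\cup J^+$. By (G3), $\xi\ge\sqrt y/2\ge\Lambda^{280}\sqrt\rho$.

We claim that for each sweep $T$ there is a constant $b_T\ge0$ such that
$$|Z'(v)-\xi(W(v))-b_T|\le\varepsilon/2\qquad(v\in T). \tag{4.5}$$
Let $t_0$ be the left endpoint of $T$, and put $f:=l(\cdot,t_0)-l(\cdot,s)$. Since $f(x)\le\eta y$, (G3) gives $\sqrt f\le2\sqrt{\eta y}$ on $J^-\cup J^+$. We have
$$z(\cdot,t_0)-\xi=h(\xi,\sqrt f),\qquad h(p,q):=\sqrt{p^2+q^2}-p .$$
In the relevant range, both partial derivatives of $h$ are at most $q/p\le4\sqrt\eta$ in absolute value. Take $b_T:=z(x,t_0)-\xi(x)$. Then (G3) yields
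$$|z(\cdot,t_0)-\xi-b_T|\le8\Lambda^{-204}\sqrt\rho\quad\text{on }J^-\cup J^+.$$
For $v\in T$, (4.1) gives $0\le Z(v)-z(W(v),t_0)\le\Lambda^{-276}\sqrt\rho$. Lemma 4.3, applied with $y/4$, gives $|Z(v)-Z'(v)|\le4\Lambda^{-203}\sqrt\rho$. These three bounds prove (4.5).

Next we find many peaks. Let $J$ be $J^+$ or $J^-$. By (G5), $\xi$ oscillates by at least $\sqrt\rho/\Lambda$ on $J$. So there are points $x_1,\dots,x_{2\Lambda}\in J$ at which the values of $\xi$ are spaced by $\sqrt\rho/(2\Lambda^2)$. Enclose each $x_j$ in a subinterval of $J$ of length $\Lambda^{-8}\rho$. On this subinterval $\xi$ oscillates by at most $\Lambda^{-3}\sqrt\rho$, by (G3), and has a $\Lambda^{-5}\sqrt\rho$-peak $p_j$, by (G5). The $p_j$ differ pairwise by at least $\Lambda^{-3}\sqrt\rho$.

By (P1), (P2) and (4.5), on every sweep $T$ of $J$ the function $Z'$ has a $u$-peak within $\varepsilon/2$ of each $p_j+b_T$. Also $Z'\ge\Lambda^{204}\sqrt\rho$ on $T$. Any two sweeps of $J$ therefore satisfy the hypotheses of (G6) for $W'$. Lemma 4.4 gives $|W'(t)-W'(s)|\lesssim\rho\lesssim r(y)$.

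*Case 2: $y\ge y_0$.* Split $[s,t]$ at the first times at which $l(x,\cdot)$ reaches the values $(1+\eta)^jy<Y(t)$, $j\ge1$. At these times $W=x$. Case 1 applies to each piece, and
$$\sum_{j\ge0}r\big((1+\eta)^jy\big)\le10\,\eta^{-1}r(y)\lesssim r(y).$$

*Case 3: $y<y_0$.* Take $\rho:=\Lambda^3y_0$, so that $\rho\lesssim r(y)$. By Lemma 4.4, it suffices to consider two disjoint sweeps $T_1,T_2$ of the same interval $J$, with $T_1$ before $T_2$.

The sweep $T_1$ contains an interval $T$ with $W(T)=J$, and $|T|\ge\rho^2/(4\Lambda^2)$ by (G1). By (1.1), the set $\{W\in J,\ Y<y_0\}$ has measure at most $\rho y_0<|T|$. Hence $Y(t_1)\ge y_0$ for some $t_1\in T$. Choose $t_2\in T_2$ with $W(t_2)=W(t_1)$. Case 2 gives $|W'(t_2)-W'(t_1)|\lesssim r(y_0)\le\rho$. $\square$

**Lemma 4.6.** *There is $N=\Lambda^C\ge\Lambda^{1000}$ such that, for all $s,t$,*
$$|W'(t)-W'(s)|\le N\big(|W(t)-W(s)|+r(Y(s)\wedge Y(t))\big).$$

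*Proof.* Let $s<t$ and $\rho:=|W(t)-W(s)|\vee\delta$. Choose $[s_1,t_1]\subset[s,t]$ on which $W$ goes from $W(s)$ to $W(t)$ while staying between these values. By (G2), (G1) and Lemma 4.5,
$$|W'(t)-W'(s)|\lesssim r(Y(s))+\rho+r(Y(t_1)).$$
If $Y(s)\ge4\Lambda^2\rho$, then (G3) gives $Y(t_1)\ge l(W(t),s)\ge Y(s)/4$. Otherwise
$$r(Y(t_1))\le\delta^{1/3}\le Y(s)+r(Y(s))\lesssim\rho+r(Y(s)).$$
Since $\delta\le r(Y(s))$, the lemma follows in both cases. $\square$

It remains to replace the factor $N$ in front of $|W(t)-W(s)|$ by $1$. Fix a smooth probability density $g_1$ supported by $[1,2]$, and put $g_y:=y^{-1}g_1(\cdot/y)$.

**Lemma 4.7.** *If $y_0\le y\le\Lambda^3$ and $J$ is an interval with $|J|\le y$, then*
$$\Big|\int_0^1\mathbf 1_J(W)\big(g_y(Y')-g_y(Y)\big)\,dt\Big|\lesssim r(y).$$

*Proof.* Put $r:=r(y)$ and $G:=\mathbf 1_J(W)\,\dot g_y(Y)$, where the dot denotes the derivative. By Lemma 4.3, both the integrand and $G$ vanish off the set $\{W\in J,\ y/2\le Y\le3y\}$, and $|Y'-Y|\lesssim\sqrt{ry}$ on this set. Its measure is at most $3y^2$, by (1.1). Since $|\ddot g_y|\le Cy^{-3}$, Taylor's formula shows that the integral equals $\int_0^1G\,(Y'-Y)\,dt$ up to an error $\lesssim r$.

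Cut $[0,1]$ into equal blocks $[t_i,t_{i+1}]$ of length between $r^2/2$ and $r^2$, and let $\omega_i$ be the oscillation of $G$ on the $i$th block. Call a block *active* if $G$ is not identically zero on it. By (G1), (4.1) and Lemma 4.3, on an active block:

- $W$ stays within $\Lambda r$ of $J$, and $Y$ stays in $[y/2,3y]$;
- both $|Y'-Y|$ and the oscillation of $Y$ are $\lesssim\sqrt{ry}$.

By (1.1), the number of active blocks is $\lesssim y^2/r^2$. For the same reason, the number of those on which $W$ visits an endpoint of $J$ is $\lesssim y/r$. Using (4.4), we get
$$\sum_i\omega_i\lesssim\frac{y^2}{r^2}\cdot\frac{\sqrt{ry}}{y^3}+\frac yr\cdot\frac1{y^2}\le\frac{2r}\delta .$$

The integral of $|Y'-Y|$ over an active block is $\lesssim\delta$. Replacing $G$ by $G(t_i)$ on each block therefore costs $\lesssim\delta\sum_i\omega_i\lesssim r$. Finally, $G(0)=0$, and summation by parts gives
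$$\Big|\sum_iG(t_i)\int_{t_i}^{t_{i+1}}(Y'-Y)\,dt\Big|\le2\|A'-A\|\sum_i\omega_i\lesssim r.\qquad\square$$

*End of the proof of Theorem 2.1.* Write $\ell:=l(\cdot,1)$. For $x\in W([0,1])$, let $t_x$ be the last visit of $W$ to $x$, and put $\phi(x):=W'(t_x)$. Note that $Y(t_x)=\ell(x)$.

Set $y_1:=N^3\delta^{1/3}$. We claim that, for $a,b\in W([0,1])$ with $0\le b-a\le\Lambda^{-3}(\ell(a)\vee y_1)$,
$$|\phi(b)-\phi(a)|\le b-a+\Lambda^Cr(\ell(a)). \tag{4.6}$$
If $\ell(a)<y_1$, Lemma 4.6 gives $|\phi(b)-\phi(a)|\lesssim\delta^{1/3}\lesssim r(\ell(a))$, as required.

Otherwise put $y:=\ell(a)/8$ and $r:=r(y)$, so that $y\ge y_0$ and $r\le8y/N^3$. By (G3), $\ell\ge4y$ on $[a,b]$. Let $J'$ be the interval with endpoints $\phi(a)$ and $\phi(b)$. When $x$ moves from $a$ to $b$ by steps of size at most $r$, Lemma 4.6 shows that $\phi(x)$ moves by steps of size at most $2Nr$. So each $w\in J'$ is within $2Nr$ of $\phi(x)$ for some $x\in[a,b]$.

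For such $w$ and $x$, Lemma 4.3 gives $Y'(t_x)\ge3y$. Then (G3) for $W'$ gives $l'(w,1)\ge2y$. Moreover, if $W'(v)=w$ and $Y'(v)\ge y$, then Lemma 4.6 with the paths exchanged gives $|W(v)-x|\le3N^2r$.

Put $J:=[a-3N^2r,\,b+3N^2r]$, and note that $|J|\le y$. The two facts just proved, (1.1) and Lemma 4.7 give
$$|J'|=\int_0^1\mathbf 1_{J'}(W')g_y(Y')\,dt\le\int_0^1\mathbf 1_J(W)g_y(Y')\,dt\le\int_0^1\mathbf 1_J(W)g_y(Y)\,dt+\Lambda^Cr\le|J|+\Lambda^Cr .$$
This proves (4.6).

Now subdivide the interval between $W(s)$ and $W(t)$ from left to right by the rule $x_{i+1}=x_i+\Lambda^{-3}(\ell(x_i)\vee y_1)$, shortening the last piece. By (G3), $\ell+\delta\le2(\ell(x_i)\vee y_1)$ on the $i$th piece. Each complete piece thus contributes at least $\Lambda^{-3}/2$ to the integral in (G4), so there are at most $2\Lambda^5+1$ pieces. Summing (4.6), we obtain
$$|\phi(W(t))-\phi(W(s))|\le|W(t)-W(s)|+\Lambda^Cr(m(s,t)).$$
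By Lemma 4.5, $|W'(v)-\phi(W(v))|\lesssim r(Y(v))$ for $v=s,t$. This gives (2.1), with the sets $\mathcal G_k$ of Proposition 4.1. $\square$

### 4.4 Proof of Corollaries 2.2 and 2.3

Let $W,W'\in\mathcal G_k$ with $\|A-A'\|\le2^{-k}$, and put $\epsilon:=k^C2^{-k/3}$. Applying (2.1) in both directions gives
$$\big||W'(t)-W'(s)|-|W(t)-W(s)|\big|\le\epsilon\qquad\text{for all }s,t .$$
Let $t^*$ maximize $|W|$, and change signs so that $W(t^*)\ge0$ and $W'(t^*)\ge0$. Taking $s=0$ shows that $|W'(t^*)-W(t^*)|\le\epsilon$ and that $W'(t)\le W'(t^*)+2\epsilon$ for all $t$. Taking $s=t^*$ then shows that $W'(t^*)-W'(t)$ is within $5\epsilon$ of $W(t^*)-W(t)$. Hence
$$d(W,W')\le6k^C2^{-k/3}. \tag{4.7}$$
Corollary 2.3(a) follows on choosing $k$ with $2^{-k-1}<\delta\le2^{-k}$.

For (b), time reversal shows that $Y(s)$ and $Y(t)$ are almost surely positive. Also $l(\cdot,1)$ is almost surely positive throughout the interior of the range, by the Ray–Knight theorems. Thus $\mathbb P\{m(s,t)<1/k\}\to0$, and the same holds for $W'$. Now apply (2.1) in both directions.

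By the Borel–Cantelli lemma, the Borel set $\mathcal G:=\liminf_k\mathcal G_k$ has full measure. The map $W\mapsto A$ is Borel on $\mathcal G$, since
$$A(t)=\lim_{h\downarrow0}\frac1{4h}\int_0^t\!\!\int_0^t\mathbf 1_{\{|W(s_1)-W(s_2)|\le h\}}\,ds_1\,ds_2 .$$
By (4.7), this map is injective on $\mathcal G\cap\{W(1)>0\}$. By the Lusin–Souslin theorem, its image is Borel and its inverse is Borel; extend this inverse by $0$ to define $\Psi$. Since $A$ is even in $W$, and both $W$ and $-W$ lie in $\mathcal G$ almost surely, we get $\Psi(A)=\operatorname{sgn}(W(1))W$. The identity between $\sigma$-fields follows for $t=1$, and for all $t$ by scaling. $\square$

### 4.5 Proof of Theorem 2.4

(a) Let $\zeta$ be the last zero of $W$ before a time $h<1$. Define the *loop reversal* of $W$ by $W'(v):=W(\zeta-v)$ for $v\le\zeta$ and $W'(v):=W(v)$ for $v\ge\zeta$. Given $\zeta$, the path on $[0,\zeta]$ is a Brownian bridge independent of the rest. So $W'$ is a Wiener process.

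The two local times agree from time $\zeta$ on. Since $A$ and $A'$ are nondecreasing, $\|A-A'\|\le A(h)$, which has the law of $h^{3/2}A(1)$. On the other hand, $\|W-W'\|/\sqrt h$ is almost surely positive, with a law that does not depend on $h$. Also $\|W+W'\|\ge2|W(1)|$. Take $h=\delta^{2/3}/\log(1/\delta)$.

(b) Let $2^{-k-1}<\delta\le2^{-k}$, $\Lambda=k^2$ and $h:=\Lambda^{-4}\delta^{4/5}$. On $[s-h,s+h]$, write $W$ as its chord plus a Brownian bridge, and obtain $W'$ by changing the sign of this bridge. Then $W'$ is a Wiener process, $W'(t)=W(t)$, and $W'(s)-W(s)$ is centered Gaussian with variance $2h$. So inequality (b) holds with probability tending to $1$.

Suppose that both paths are in $\mathcal G_k$, and fix $v\le1$. The function $f:=l'(\cdot,v)-l(\cdot,v)$ satisfies $\int f=0$ and $\int|f|\le4h$. It is supported within distance $\Lambda\sqrt{2h}$ of $W(s-h)$. On that set, by (G3) and (4.1), each of $l(\cdot,v)$ and $l'(\cdot,v)$ is within $3\Lambda^3h^{1/4}$ of a constant. Hence
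$$|A'(v)-A(v)|=\frac12\Big|\int f\,\big(l(\cdot,v)+l'(\cdot,v)\big)\Big|\le12\Lambda^3h^{5/4}\le\delta.\qquad\square$$

### 4.6 Proof of Theorem 3.1

We first need an estimate in the direct sense, valid for every coupling.

**Lemma 4.8.** *For $b\ge1$, let $E_b:=\{\sup_{t\le n}|S_{\lceil t\rceil}-\sigma W(t)|\le b\}$. For every joint law, $\mathbb E(\Delta_n\mathbf 1_{E_b})\le Cn^{7/6}b^{2/3}$.*

*Proof.* Put $\lambda_j:=\lambda(\cdot,j)$ and $\mu_j(x):=\sigma^{-1}l(x/\sigma,j)$. Then
$$2\big(L(j)-\sigma^{-1}A(j)\big)=\|\lambda_j\|_2^2-\|\mu_j\|_2^2-j .$$
With $\chi(\theta):=\sin(\theta/2)/(\theta/2)$, the Fourier transforms are
$$\hat\lambda_j(\theta)=\chi(\theta)\sum_{p=1}^je^{i\theta S_p},\qquad\hat\mu_j(\theta)=\int_0^je^{i\theta\sigma W(t)}dt .$$
The sequence
$$(1-\chi)\sum_{p=1}^je^{i\theta S_p}+e^{i\theta S_{j+1}}-e^{i\theta S_1}=\sum_{p=1}^j\big(e^{i\theta S_{p+1}}-\chi e^{i\theta S_p}\big)$$
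is a martingale with second moment $j(1-\chi^2)$. The function $1-\chi$ is comparable to $1\wedge\theta^2$, and $\chi^2\le1\wedge4\theta^{-2}$. Doob's inequality, together with Itô's formula in the case of $\hat\mu_j$, gives
$$\mathbb E\max_{j\le n}\big(|\hat\lambda_j(\theta)|^2+|\hat\mu_j(\theta)|^2\big)\le Cn\theta^{-2}. \tag{4.8}$$

Let $F_j(x):=\int_{-\infty}^x(\lambda_j-\mu_j)$. On $E_b$ we have $|F_j(x)|\le\int_{x-2b}^{x+2b}\mu_n$, so $\|F_j\|_2\le4b\|\mu_n\|_2$. By scaling, $\mathbb E\|\mu_n\|_2^2=Cn^{3/2}$. For $\Theta>0$, Plancherel's identity gives
$$2\pi\big|\|\lambda_j\|_2^2-\|\mu_j\|_2^2\big|\le\int_{|\theta|\le\Theta}|\hat F_j|\,|\theta|\big(|\hat\lambda_j|+|\hat\mu_j|\big)\,d\theta+\int_{|\theta|>\Theta}\big(|\hat\lambda_j|^2+|\hat\mu_j|^2\big)\,d\theta .$$
By the Cauchy–Schwarz inequality and (4.8),
$$\mathbb E(\Delta_n\mathbf 1_{E_b})\le C\big(bn^{5/4}\Theta^{1/2}+n/\Theta+n\big).$$
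Take $\Theta=n^{-1/6}b^{-2/3}$. $\square$

Let $W^*$ be given by Theorem B, and mark the associated objects with a star. Apply Lemma 4.8 with $b=C\log n$, and then Markov's inequality. Outside an event of probability $C(\log n)^{-3}$,
$$\sup_{t\le n}|S_{\lceil t\rceil}-\sigma W^*(t)|\le C\log n,\qquad\Delta_n^*\le n^{7/6}(\log n)^4. \tag{4.9}$$

Between consecutive integers up to $n$, the function $A$ increases by at most $\sup_xl(x,n)$. This supremum is at most $n$ outside an event of probability $Cn^{-1/2}$. The same holds for $A^*$. Outside these events, the inequalities $\Delta_n\le\delta n^{3/2}$ and $n^{-1/3}\le\delta\le\delta_0$ imply
$$n^{-3/2}\sup_{t\le n}|A(t)-A^*(t)|\le\delta+n^{-1/3}(\log n)^4+2n^{-1/2}\le\delta(\log1/\delta)^5 .$$
Apply Corollary 2.3(a) to $W(n\,\cdot)/\sqrt n$ and $W^*(n\,\cdot)/\sqrt n$, with $\delta(\log1/\delta)^5$ in place of $\delta$. The theorem then follows from (4.9), because $\sqrt n\,\delta^{1/3}\ge n^{7/18}$ and $\log n\ge\log(1/\delta)$. $\square$

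### 4.7 Proof of Corollary 3.2

If $\Delta_n/n^{3/2}\to0$ in probability, apply Theorem 3.1 with fixed $\delta$, and then let $\delta\to0$. Conversely, suppose that $D_n/\sqrt n\to0$ in probability, and fix $\epsilon>0$. With probability tending to $1$, the event $E_{\epsilon\sqrt n}$ occurs for $W$ or for $-W$. By Lemma 4.8, the expectation of $\Delta_n/n^{3/2}$ over this union is at most $C\epsilon^{2/3}$. Let $\epsilon\to0$. $\square$

### 4.8 Proof of Corollary 3.3

(a) Apply Theorem 3.1 with $n=2^j$ and $\delta=n^{\gamma+\epsilon-3/2}$, for small $\epsilon>0$. The exceptional probabilities are $O(j^{-3})$. Hence $D_n\le n^{\gamma/3+o(1)}$ almost surely along $n=2^j$.

If the minimizing signs for $2^j$ and $2^{j+1}$ differ, then $\sigma\max_{i\le2^j}|W(i)|\le D_{2^{j+1}}$. Since $\gamma/3<1/2$, Chung's law of the iterated logarithm shows that this happens only finitely often. The sign is thus eventually constant, which proves (a).

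(b) Start from $W^*$. By (4.9) along $n=2^j$, almost surely $\Delta_n^*\le n^{7/6+o(1)}$ and $S_{\lceil t\rceil}-\sigma W^*(t)=O(\log t)$. Let $H_j$ be the hitting time of $2^j$ by $W^*$. Then $H_j=4^{j+o(j)}$ almost surely. Put $h_j:=4^{2\gamma j/3}$.

The pieces $W^*(H_j+\cdot)-2^j$, run until time $H_{j+1}-H_j$, are independent. If the $j$th piece stays in $(-2^j,2^j)$ up to time $h_j$, apply to it the loop reversal of Section 4.5 with $h=h_j$. Otherwise leave it unchanged. The reversal preserves this condition and the duration of the piece, so each piece keeps its law. The resulting path $W$ is therefore a Wiener process.

Outside the reversed loops, $A=A^*$. Inside the $j$th loop, $|A-A^*|\le A^*(H_j+h_j)-A^*(H_j)$. The Ray–Knight theorem gives $\mathbb E\,l^*(2^j+x,H_j)\le2|x|$. By the strong Markov property, this increment of $A^*$ has mean at most
$$\mathbb EA(h_j)+2\int_0^{h_j}\mathbb E|W(v)|\,dv=C\,4^{\gamma j}.$$
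Almost surely it is at most $j^24^{\gamma j}$ for all large $j$. Hence $\Delta_n\le n^{\gamma+o(1)}$.

Since $\sqrt{h_j}=o(2^j)$, the reversal is performed with probability tending to $1$. Consider the event that it is performed and that $|W-W^*|$ reaches $c\sqrt{h_j}$ on the $j$th loop. These events are independent, and their probabilities are bounded below for large $j$. So infinitely many of them occur.

The opposite sign does not help, because $W(H_j)+W^*(H_j)=2^{j+1}$. Passing to integer times costs $O(j)$. Thus $D_n\ge n^{\gamma/3-o(1)}$ for infinitely many $n$ of the form $\lceil H_{j+1}\rceil$. The matching upper bound is (a). $\square$
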